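# Missed Messages Calm the Crowd: Do Not Always Listen!

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a large population runs exponential weights with full information in a congestion game, a high learning rate can make the loads oscillate or become chaotic, even on two resources. Co-Bandit, the cooperative network selection algorithm of Appavoo, Gilbert and Tan, is run with a high learning rate, but its devices hear the shared reports only occasionally. We show that this feature removes the instability.

Suppose each device hears each slot's report independently with probability $q\in(0,1)$. We prove that play converges to equilibrium in every nonatomic congestion game with nondecreasing Lipschitz costs, for every learning rate and every fixed delay. Moreover, the error summed over all time is finite. For a given game and delay, it is $O(1/(q(1-q)))$, uniformly over all learning rates $\eta\ge1$. This is tight at both ends, so devices can listen too often as well as too rarely. We also treat $n$ devices, where the long-run average error is $O(\sqrt{\log n/n})$ while full information can cause herding for exponentially many slots, and reports that cover only a few networks.

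## I. Introduction

A mobile device that chooses among wireless networks competes with the other devices making the same choice. Appavoo, Gilbert and Tan [1] proposed Co-Bandit for this problem. Devices occasionally broadcast the bit rates they observe, occasionally listen, and feed what they hear into an exponential weights update. The question behind [1] is how much shared information is needed for fast stabilization. Its benchmark is the Exponentially Weighted Average algorithm (EWA), in which every device learns everything in every slot.

The convergence analysis in [1] takes the learning rate $\eta$ to zero and gives no time bound, whereas the simulations use $\eta=10$. This gap matters, because EWA itself can fail at such rates. Devices rush together to the best network, overload it, and rush away. Cycles and chaos occur already on two links with linear costs [2], [3]. They persist under other regularizers [4], heterogeneous populations [5], and certain adaptive learning rates [6]. The standard remedies are a small, vanishing or carefully adapted learning rate [7]–[9].

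We prove that no such remedy is needed if devices miss reports independently. An arbitrarily small chance of missing a report suffices, however large the learning rate. Devices that have missed different reports hold different weights. This disagreement grows while the loads oscillate, until too few devices react at the same time to sustain the oscillation.

Our contributions are the following.

1. We prove convergence of the actual sequence of play at every learning rate, in all nonatomic congestion games with nondecreasing Lipschitz costs (Theorem 2). The total error and each device's regret are bounded independently of the horizon. The main tool is a regret bound that depends only on the variation of the costs (Theorem 1).
2. We determine the tradeoff between cooperation and stabilization at high learning rates. The worst-case total error is of order $1/(q(1-q))$ (Theorem 3).
3. We give a guarantee for finitely many devices that holds uniformly in the horizon and in $\eta\ge 1$ (Theorem 4).
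4. We prove convergence when only a random subset of the networks is reported in each slot (Theorem 5).

## II. Wireless network selection

### A. The problem

Devices in different service areas have access to different networks, and the bit rate of a network falls as its load rises. We work with costs, defined as one minus the scaled bit rate. For example, equal sharing with a capped rate gives the cost $1-\min\{1,B/z\}$ at load $z$.

We allow a strategy to use several resources, so the results also cover routing. We first consider a continuum of devices, as in [3]–[6]. Section VI returns to finitely many.

### B. Formulation of the game

1. There are finitely many resources $e$. Each has a nondecreasing, $\lambda$-Lipschitz cost function $c_e$ on $[0,1]$, where $\lambda>0$.
2. There are finitely many types $\tau$, with positive masses $\mu_\tau$ summing to 1. Type $\tau$ has a set $\mathcal K_\tau$ of strategies. A strategy is a set of at most $\nu$ resources. The distinct strategies are numbered $1,\dots,k$, with $k\ge2$. We put $L=2\nu\lambda$.
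3. A flow $x$ assigns mass $x_{\tau,a}\ge0$ to each $a\in\mathcal K_\tau$, with $\sum_a x_{\tau,a}=\mu_\tau$. The load $x_e$ is the total mass using $e$. Strategy $a$ costs $c_a(x)=\sum_{e\in a}c_e(x_e)$, scaled to lie in $[0,1]$.
4. The Nash gap is the average saving available by switching:
$$\operatorname{gap}(x)=\sum_{\tau,a}x_{\tau,a}\Big(c_a(x)-\min_{a'\in\mathcal K_\tau}c_{a'}(x)\Big).$$
A flow with zero gap is a Nash (Wardrop) equilibrium.

A *single-area game* has one type, and each of its strategies is one network.

The equilibria are the minimizers of the convex potential $\Phi(x)=\sum_e\int_0^{x_e}c_e$ [10]. Fix an equilibrium $x^*$, and define the *error* of a flow as
$$\rho(x)=\sum_e c_e(x_e)(x_e-x_e^*)=\sum_{\tau,a}c_a(x)(x_{\tau,a}-x^*_{\tau,a}).$$
It controls the usual measures of distance to equilibrium. As shown in Appendix B,
$$0\le\Phi(x)-\Phi(x^*)\le\rho(x),\qquad \operatorname{gap}(x)\le\rho(x)+\sqrt{L\rho(x)}.\tag{1}$$

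## III. Co-Bandit in a large population

**Algorithm description.** Every device runs Algorithm 1 with its own randomness.

> **Algorithm 1.** Input: learning rate $\eta>0$, listening probability $q$, integer delay $d\ge0$.
>
> Set $w(a)=1$ for each available strategy $a$. In each slot $t=1,2,\dots$:
>
> 1. Choose a strategy from the distribution $p_t$ proportional to $w$.
> 2. If $t>d$, then with probability $q$ listen and receive the costs $\ell_{t-d}$ of slot $t-d$.
> 3. If a report was received, multiply each $w(a)$ by $\exp\big(-\eta(\ell_{t-d}(a)-\min_{a'}\ell_{t-d}(a'))\big)$.

Let $\xi_s\in\{0,1\}$ indicate that the device hears the report on slot $s$. Then
$$p_t(a)\ \propto\ \exp\Big(-\eta\sum_{s\le t-d-1}\xi_s\,\ell_s(a)\Big).\tag{2}$$
We also allow $\eta=\infty$. In that case the device chooses the lowest-numbered minimizer of the sum.

In the game, $\ell_s(a)=c_a(x_s)$. The flow is the population average
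$$x_{t,\tau,a}=\mu_\tau\,\mathbb E\,p_t(a),\tag{3}$$
where the expectation is over the listening coins of a device of type $\tau$. Equations (2) and (3) define a deterministic sequence of flows. We write $R_T=\sum_{t\le T}\rho(x_t)$ for the total error.

**Relation to Co-Bandit and EWA.** In [1], the loss of a network is measured against the best gain the device knows. A device that hears nothing therefore leaves its weights unchanged. With many broadcasters, a listener hears about every network, and the importance weights of [1] approach 1. Algorithm 1 with $d=0$ describes this regime, with $q$ the probability that a device is listening. For $d>0$ we use a fixed lag in place of the sliding window of [1]. EWA is the case $q=1$, $d=0$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\sigma=\sqrt{q(1-q)}$ | Standard deviation of a listening coin |
| $\kappa=1+qd$ | Delay factor |
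| $D=(\ln k)/\eta$ | Cost of the initial weights (0 if $\eta=\infty$) |
| $K_1=(D+3k^2\kappa)/q$ | Additive term of the regret bound |
| $K_2=57k^2\kappa^{3/2}/\sigma$ | Coefficient of the variation term |

## IV. Theoretical analysis

Unless stated otherwise, $q\in(0,1)$, $\eta\in(0,\infty]$ and $d\ge0$ are arbitrary.

**Regret bound.** A single device does not affect the costs in a continuum, so it faces a fixed sequence.

**Theorem 1.** *Fix real cost vectors $\ell_1,\dots,\ell_T$ and a reference vector $v$ with entries in $[0,1]$. Let*
$$V=\max_{a,a'}\sum_{t\le T}\big(\ell_t(a)-\ell_t(a')-v(a)+v(a')\big)^2 .$$
*For every available strategy $u$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\big(\langle\ell_t,p_t\rangle-\ell_t(u)\big)\le K_1+K_2\sqrt V .$$

No term grows with $\eta$, and $T$ enters only through $V$. Both properties are needed for the next theorem. The proof is in Appendix A.

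**Convergence.** The following is our main result.

**Theorem 2.** *In every game of Section II, the flows generated by Algorithm 1 satisfy*
$$\sum_{t=1}^{\infty}\rho(x_t)\ \le\ \frac{2\ln k}{\eta q}+\frac{6k^2(1+qd)}{q}+\frac{3249\,k^4L\,(1+qd)^3}{q(1-q)}\ =:\ R^* .$$
*Furthermore:*

*(a) The Nash gap of $x_t$ tends to 0. Every resource cost and the social cost converge to their equilibrium values. The load of every resource with a strictly increasing cost converges to its equilibrium value.*

*(b) For every $\varepsilon>0$, at most $R^*/\varepsilon$ slots ever have error $\varepsilon$ or more.*

*(c) The expected regret of each device is at most $R^*$ at every horizon.*

Thus the average error is $O(1/T)$. This is the rate guaranteed by EWA when its learning rate is tuned to $L$. Here the devices need to know neither $L$ nor the delay.

An informal calculation explains the result. Let $g_s$ be the cost difference between two networks in slot $s$. Across the population, the accumulated difference $\sum_s\xi_sg_s$ has standard deviation $\sigma(\sum_sg_s^2)^{1/2}$. The crowd should therefore respond like one learner whose rate is the reciprocal of this quantity, which is the AdaGrad schedule [11]. A normal approximation cannot justify this, since the total variance may stay bounded. Our proof uses a cumulative anti-concentration inequality instead.

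Stability in [1] also concerns individual devices. These settle as well.

**Corollary 1.** *Consider a single-area game with strictly increasing costs whose equilibrium uses every network, and let $\eta<\infty$. Then each device's distribution $p_t$ converges almost surely. If the device samples from $p_t$ using one vector of Gumbel variables drawn at the start (Lemma 3), it almost surely switches network only finitely often.*

Theorem 2 and Corollary 1 are proved in Appendix B.

## V. Effect of cooperation

The bound $R^*$ diverges as $q\to0$ and as $q\to1$. Both divergences occur in one fixed game.

**Theorem 3.** *There is a single-area game with two networks and $L=10$ in which the following hold for $d=0$ and every finite $\eta\ge10$.*

*(a) For $q\in(0,1)$, the error is at least $1/80$ in each of the first $\lceil 1/(12q(1-q))\rceil$ slots. Hence, with absolute constants,*
$$\sum_t\rho(x_t)=\Theta\Big(\frac1{q(1-q)}\Big).$$

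*(b) For $q=1$, the error is at least $1/80$ in every slot.*

*(c) For $q=1$ and $n\ge20$ devices, in the model of Section VI, the error is at least $1/80$ in all of the first $T$ slots with probability at least $1-2Te^{-n/200}$.*

In this game, listening half of the time is optimal up to a constant factor, as is the value $1/3$ used in [1]. The divergence at $q=1$ is specific to high learning rates, since EWA converges when $\eta$ is small enough [8].

Independence of the coins is essential. If all devices share one coin, they follow the trajectory of EWA on a slower clock, and by (b) they do not converge. The proof is in Appendix C.

## VI. Finite populations and sparse reports

In this section $d=0$.

**Scalability.** Suppose there are $n\ge2$ devices, each of mass $1/n$. In each slot they sample their strategies afresh and independently, producing a random flow $X_t$. A listening device $j$ learns, for each $a$, the cost $\ell^j_t(a)$ it would have paid on $a$ with the other choices unchanged. The error is measured against an equilibrium of the continuum game with the same type masses.

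**Theorem 4.** *There is an absolute constant $C$ such that, for every $T$,*
$$\frac1T\sum_{t\le T}\mathbb E\rho(X_t)\le\frac{2D}{qT}+\frac{Ck^4(1+L)}{q(1-q)}\left(\frac1T+\sqrt{\frac{\ln(2n+1)}n}\right).$$

For large $n$, the time needed to reach a given average error therefore does not grow with $n$. By Theorem 3(c), EWA can need time exponential in $n$.

Theorem 1 does not apply directly here, because the costs now depend on each device's past coins. Appendix D handles this with a bound that holds for all cost sequences simultaneously.

**Sparse reports.** Consider a continuum of devices in a single-area game. In slot $t$, each network $i$ is reported independently with probability $r_{i,t}\in[r,1]$, where $r>0$. These probabilities may depend on earlier reports, and hence on the current loads. Let $O_t$ be the reported set.

A listener uses the importance-weighted perceived loss of [1], computed from the reports alone:
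$$\hat\ell_t(i)=\frac{c_i(x_t)-\min_{i'\in O_t}c_{i'}(x_t)}{r_{i,t}}\quad(i\in O_t),\qquad \hat\ell_t(i)=0\quad(i\notin O_t).$$
The flow is given by (2) and (3) with $\hat\ell$ in place of $\ell$, conditionally on the reported sets.

**Theorem 5.** *With sparse reports, $\mathbb E\sum_t\rho(x_t)<\infty$. In particular, the Nash gap tends to 0 almost surely. If all networks have the same cost at equilibrium, then*
$$\mathbb E\sum_t\rho(x_t)\le\frac{2D}{qr}+\frac{2k^4L}{q(1-q)r^3}.$$

Taking $r_{i,t}=1/k$ shows that an average of one report per slot suffices for the whole population. The proof is in Appendix E.

## VII. Other related work

No-regret learning in nonatomic routing gives approximate equilibria in most slots [12]. Convergence of the iterates is known for vanishing or sufficiently small learning rates [7], [8], and adaptive methods obtain fast rates without knowing the costs [9]. Work on high constant rates has concentrated on instability [2]–[6], and more recently on its statistical description and welfare consequences [13], [14]. To our knowledge, convergence at all learning rates under independently missed updates has not been shown before. The heterogeneity studied in [5] is given at the outset, whereas ours is produced by the oscillation itself.

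The closest work technically is by Li and Tewari [15]. Against a fixed sequence, their sampled fictitious play is Algorithm 1 with $\eta=\infty$, $q=1/2$ and $d=0$, up to tie-breaking. They prove regret $O(k^2\sqrt{T\log\log T})$ using Littlewood–Offord theory, and we borrow their reduction of regret to pairwise zero crossings. Their bound gives only convergence on average when applied to our game. The variation bound of Theorem 1 is what makes the errors summable. Related perturbation schemes appear in [16], [17].

Several other ingredients are standard. These are the be-the-leader inequality [18], Esseen's Fourier method [19], and symmetrization with a negative offset [20]. Variation bounds for suitably tuned algorithms are due to Hazan and Kale [21]. The step that closes the proof of Theorem 2 is familiar from the analysis of AdaGrad on smooth functions [22].

Mitzenmacher [23] observed that herding can make limited load information preferable to complete but stale information. For games with finitely many players, the effects of sampling and noise on exponential weights are studied in [24]–[26].

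## VIII. Conclusion

In a large population, independently missed reports make exponential weights converge in congestion games at every learning rate, with finite total error. At high rates, the worst-case total error is of order $1/(q(1-q))$.

Three questions remain open. (a) We have not optimized the dependence on $d$ or on $k$, which counts paths in a routing game. (b) For finite $n$ we bound the average error, and we do not bound the time to reach an exact pure equilibrium. (c) Theorem 5 does not let a device combine its own observation with the reports, as the original Co-Bandit does. That would make its losses depend on its own weights.

## Appendix A. Proof of the regret bound

Lemmas 1 and 2 concern a one-dimensional walk. Lemma 3 relates Algorithm 1 to such walks.

Fix reals $g_1,\dots,g_T$. Let $Z_0$ be independent of the coins $\xi_t$, and put $Z_t=Z_0+\sum_{s\le t}\xi_sg_s$, with $Z_t=Z_0$ for $t<0$. The walk *crosses* level $y$ at time $t$ if exactly one of $Z_{t-1},Z_t$ exceeds $y$. Let $f_t$ be the probability that it crosses 0 at time $t$. Define
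$$Q(Z,h)=\sup_z\Pr(z\le Z\le z+h).$$

**Fact 1.** $Q(Z_t,h)$ is nondecreasing in $h$. It is nonincreasing in $t$, by conditioning on the last step.

**Fact 2.** We have
$$f_t\le q\,Q(Z_{t-1},|g_t|),\qquad \operatorname{sgn}(g_t)f_t=\Pr(Z_t>0)-\Pr(Z_{t-1}>0).$$
Indeed, a crossing requires that $\xi_t=1$ and that $Z_{t-1}$ lie in a fixed interval of length $|g_t|$. Its direction is the sign of $g_t$.

**Lemma 1.** *For every $B\subseteq\{1,\dots,T\}$ and every integer $m\ge0$,*
$$\sum_{t\in B}|g_t|\,Q(Z_{t-m-1},|g_t|)\le\frac2\sigma\Big((1+2m\sigma^2)\sum_{t\in B}g_t^2\Big)^{1/2}.$$

*Proof.* For $h\ge0$,
$$(h-|z|)^+=\frac1\pi\int_{\mathbb R}e^{i\omega z}\,\frac{1-\cos\omega h}{\omega^2}\,d\omega .$$
The left side is at least $h/2$ on $[-h/2,h/2]$. Taking expectations of translates gives
$$h\,Q(Z,h)\le\frac2\pi\int_{\mathbb R}\big|\mathbb Ee^{i\omega Z}\big|\,\frac{1-\cos\omega h}{\omega^2}\,d\omega .\tag{4}$$

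Fix $\omega$. Put $\alpha_t=\sigma^2(1-\cos\omega g_t)$ for $t\in B$, and $\alpha_t=0$ otherwise. Let $\Pi_t=\prod_{s\le t}(1-\alpha_s)$, with $\Pi_t=1$ for $t\le0$. For $t\in B$ we have $|\mathbb Ee^{i\omega\xi_tg_t}|=\sqrt{1-2\alpha_t}\le1-\alpha_t$. Hence $|\mathbb Ee^{i\omega Z_t}|\le\Pi_t$ for all $t$.

We bound $\sum_t\alpha_t\Pi_{t-m-1}$ in two ways. With $G=\sum_{t\in B}g_t^2$, it is at most $\sum_t\alpha_t\le\sigma^2\omega^2G/2$. It also equals
$$\sum_t\alpha_t\Pi_{t-1}+\sum_t\alpha_t(\Pi_{t-m-1}-\Pi_{t-1})\le1+2m\sigma^2 .$$
Here the first sum telescopes. For the second, we use $\alpha_t\le2\sigma^2$ and the fact that the nonnegative differences sum to at most $m$.

By (4), the sum in the lemma is at most
$$\frac2{\pi\sigma^2}\int_{\mathbb R}\frac{\min\{\sigma^2\omega^2G/2,\ 1+2m\sigma^2\}}{\omega^2}\,d\omega=\frac{4\sqrt2}{\pi\sigma}\sqrt{(1+2m\sigma^2)G}.$$
Finally, $4\sqrt2/\pi<2$. ∎

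The next lemma shows that a constant drift contributes only a constant. This lets us handle strategies that are strictly worse at equilibrium, with no dependence on how much worse they are.

**Lemma 2.** *Let $|\gamma|\le1$, $V=\sum_{t\le T}(g_t-\gamma)^2$, and $W_m=\sum_{m<t\le T}|g_t|f_{t-m}$. Then*
$$W_0\le34\frac q\sigma\sqrt V+\frac32,\qquad W_m\le114\frac q\sigma\sqrt{\kappa V}+\frac92\quad(0\le m\le d).$$

*Proof.* Call slot $t$ *near* if $|g_t-\gamma|<|\gamma|/2$, and *far* otherwise. In a near slot, $g_t$ has the sign of $\gamma$ and $|\gamma|/2<|g_t|<3|\gamma|/2$. In a far slot, $|\gamma|\le2|g_t-\gamma|$ and $|g_t|\le3|g_t-\gamma|$.

Let $N$ be the number of far slots, so that $N\gamma^2\le4V$. Let $B$ consist of the far slots and the first $N$ near slots, or all near slots if there are fewer. Then $\sum_{t\in B}g_t^2\le18V$. Put $y_t=q|g_t|Q(Z_{t-1},|g_t|)$. Fact 2 and Lemma 1 give
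$$\sum_{t\in B}|g_t|f_t\le U:=\sum_{t\in B}y_t\le8.5\frac q\sigma\sqrt V .$$

If $B$ contains every slot, the first claim follows. Otherwise, let $s$ be the $N$th near slot, with $s=0$ if $N=0$. The slots outside $B$ are the near slots after $s$. Summing the identity in Fact 2 over $t>s$ gives
$$\sum_{t>s\text{ near}}f_t\le1+\sum_{t>s\text{ far}}f_t.\tag{5}$$

Consider a far slot $t>s$. If $|g_t|\ge|\gamma|/2$, then $|\gamma|f_t/2\le y_t$. Match the remaining far slots $t>s$ to distinct near slots $t'\le s$, which is possible because there are $N$ of the latter. For a matched pair, Facts 1 and 2 give
$$\frac{|\gamma|}2f_t\le q\frac{|\gamma|}2\,Q\Big(Z_{t-1},\frac{|\gamma|}2\Big)\le y_{t'} .$$
Thus $\frac{|\gamma|}2\sum_{t>s\text{ far}}f_t\le U$. By (5), the slots outside $B$ contribute at most $3|\gamma|/2+3U$ to $W_0$. Hence $W_0\le4U+3/2$, which is the first claim.

Now let $1\le m\le d$. The slots with $|g_t|\le3|g_{t-m}|$ contribute at most $3W_0$ to $W_m$. Let $B'$ be the set of other slots $t>m$. For $t\in B'$, the slots $t$ and $t-m$ are not both near, so
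$$|g_t|\le3\max\{|g_t-\gamma|,|g_{t-m}-\gamma|\}.$$
Therefore $\sum_{t\in B'}g_t^2\le18V$. Also $f_{t-m}\le qQ(Z_{t-m-1},|g_t|)$ for $t\in B'$. Since $1+2m\sigma^2\le2\kappa$, Lemma 1 bounds the contribution of $B'$ by $12(q/\sigma)\sqrt{\kappa V}$. Adding $3W_0$ proves the second claim. ∎

**Lemma 3.** *Let $\theta(a)=-G_a/\eta$, where the $G_a$ are independent standard Gumbel variables, independent of the costs and coins. Let $b_t$ be the lowest-numbered minimizer of*
$$S_t(a)=\theta(a)+\sum_{s\le t}\xi_s\ell_s(a),$$
*with $b_t=b_0$ for $t<0$.*

*(i) Given the costs and coins, $b_{t-d-1}$ has distribution $p_t$.*

*(ii) For every $u$, we have $\sum_{t\le T}\xi_t(\ell_t(b_t)-\ell_t(u))\le\theta(u)-\min\theta$. The right side has expectation at most $D$.*

*(iii) If $\{b_{t-1},b_t\}=\{a,a'\}$ with $a<a'$, then $S_t(a)-S_t(a')$ crosses 0 at time $t$.*

*Proof.* Part (i) is the Gumbel-max identity: the maximizer of $G_a+y_a$ has law proportional to $e^{y_a}$. For $\eta=\infty$ we have $\theta=0$, and (i) holds by definition.

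For (ii), sum the inequalities $\min S_t\ge\min S_{t-1}+\xi_t\ell_t(b_t)$, and use $\min S_T\le S_T(u)$. The expectation bound follows from $\mathbb E\max_aG_a-\mathbb EG_u\le\ln k$.

For (iii), the difference is at most 0 when $a$ leads and is positive when $a'$ leads. ∎

**Proof of Theorem 1.** Write
$$\ell_t(b_{t-d-1})-\ell_t(b_t)=\sum_{m=0}^d\big(\ell_t(b_{t-m-1})-\ell_t(b_{t-m})\big).$$
The term $m=0$ vanishes unless $\xi_t=1$. The other terms, and $b_{t-d-1}$, are independent of $\xi_t$.

For each pair $a<a'$, consider the walk $Z_t=S_t(a)-S_t(a')$, whose steps are $g_t=\ell_t(a)-\ell_t(a')$. Multiply the identity above by $\xi_t$, sum over $t$, and take expectations. Lemma 3 gives
$$q\,\mathbb E\sum_{t\le T}\big(\langle\ell_t,p_t\rangle-\ell_t(u)\big)\le D+\sum_{a<a'}\Big(W_0^{a,a'}+q\sum_{m=1}^dW_m^{a,a'}\Big).\tag{6}$$
Apply Lemma 2 with $\gamma=v(a)-v(a')$. There are at most $k^2/2$ pairs, so the right side is at most
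$$D+\frac{k^2\kappa}2\Big(114\frac q\sigma\sqrt{\kappa V}+\frac92\Big).$$
Dividing by $q$ gives the theorem. ∎

## Appendix B. Proof of convergence

**Fact 3.** For a flow $x$, put $\delta_e=c_e(x_e)-c_e(x_e^*)$. The equilibrium condition gives $\sum_ec_e(x_e^*)(x_e-x_e^*)\ge0$. Since the costs are nondecreasing and Lipschitz,
$$\rho(x)\ge\sum_e\delta_e(x_e-x_e^*)\ge\frac1\lambda\sum_e\delta_e^2 .\tag{7}$$
Two strategies differ in at most $2\nu$ resources. The Cauchy–Schwarz inequality therefore gives
$$\big(c_a(x)-c_{a'}(x)-c_a(x^*)+c_{a'}(x^*)\big)^2\le L\rho(x).\tag{8}$$

The first part of (1) follows from convexity of $\Phi$. For the second, write
$$\operatorname{gap}(x)=\rho(x)+\sum_{\tau,a}x^*_{\tau,a}\Big(c_a(x)-\min_{a'\in\mathcal K_\tau}c_{a'}(x)\Big).$$
If $x^*_{\tau,a}>0$, then $a$ is cheapest for type $\tau$ at $x^*$. So (8) bounds the bracket by $\sqrt{L\rho(x)}$.

**Proof of Theorem 2.** The sequence $\ell_t(a)=c_a(x_t)$ is deterministic. Apply Theorem 1 to each type with $v(a)=c_a(x^*)$. By (8), $V\le LR_T$. Weight the inequality for type $\tau$ and comparator $u$ by $x^*_{\tau,u}$, and sum. By (3),
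$$R_T\le K_1+K_2\sqrt{LR_T}\le K_1+\tfrac12LK_2^2+\tfrac12R_T .$$
Hence $R_T\le2K_1+LK_2^2=R^*$ for every $T$.

The errors are nonnegative, so (b) holds and $\rho(x_t)\to0$. The claims in (a) about the gap, resource costs and loads follow from (1) and (7). The social cost $\sum_ex_ec_e(x_e)$ differs from its equilibrium value by $\rho(x)+\sum_ex^*_e\delta_e$, so it converges too. For (c), Theorem 1 bounds the regret by $K_1+K_2\sqrt{LR^*}\le R^*$. ∎

**Proof of Corollary 1.** Put $h_t(i)=c_i(x_t)-c_1(x_t)$. All equilibrium costs are equal, so $\sum_t\|h_t\|^2<\infty$ by (8) and Theorem 2. The martingale $M_t=\sum_{s\le t}(\xi_s-q)h_s$ therefore converges almost surely and in $L^2$ to some $M$.

Let $m_t=q\sum_{s\le t}h_s$, and let $\Lambda(y)$ be the distribution proportional to $e^{-\eta y(i)}$. Then $p_{t+d+1}=\Lambda(m_t+M_t)$. Put $F(m)=\mathbb E\Lambda(m+M)$. Since $\Lambda$ is Lipschitz and $x_t\to x^*$, we have $F(m_t)\to x^*$.

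The first coordinate of $m_t$ is 0. If $m_t$ were unbounded, some difference $m_t(i)-m_t(i')$ would tend to $+\infty$ along a subsequence. Then $F_i(m_t)\to0$ along it, contradicting $x_i^*>0$.

The map $F$ is continuous. It is injective on $\{m:m(1)=0\}$, because $\langle\Lambda(y)-\Lambda(y'),y-y'\rangle<0$ unless $y-y'$ is a constant vector. Thus $m_t$ converges to some $m$, and $p_t$ converges almost surely. Finally, $\theta+m+M$ almost surely has a unique minimizer, so $b_t$ is eventually constant. ∎

## Appendix C. Proof of the lower bound

Let $c_2\equiv1/2$. Let $c_1$ equal $0$ on $[0,\frac14]$, $\frac14$ on $[\frac25,\frac35]$ and $1$ on $[\frac34,1]$, with linear interpolation in between. Then $\lambda=5$ and $L=10$.

Write $z$ for the load of network 1. Its equilibrium value is $13/20$, and
$$\rho=(c_1(z)-\tfrac12)(z-\tfrac{13}{20}).$$
This is at least $1/80$ on each of the three intervals where $c_1$ is constant.

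**Rare listening.** If $q(t-1)\le1/6$, then a mass of at least $5/6$ has heard nothing before slot $t$ and plays uniformly. Thus $|z_t-\frac12|\le\frac1{12}$, and $\rho(x_t)\ge1/80$.

**Frequent listening.** If $(1-q)(t-1)\le1/6$, then a mass of at least $5/6$ has heard every report before slot $t$. These devices share the accumulated difference $y_t=\sum_{s<t}(c_1(z_s)-\frac12)$.

We have $z_1=\frac12$ and $y_2=-\frac14$. When $|y_t|=\frac14$, each such device chooses its preferred network with probability at least $1/(1+e^{-2.5})>0.92$. That network then has load above $0.92\cdot\frac56>\frac34$. It follows that $y_{t+1}=-y_t$. By induction, $\rho(x_t)\ge1/80$ in all these slots.

Since $\max\{1/q,1/(1-q)\}\ge1/(2q(1-q))$, the two cases give the lower bound in (a). Theorem 2 gives the matching upper bound. When $q=1$, the second case applies to every slot, which proves (b).

For (c), a device's counterfactual cost on network 1 is $c_1(z_t)$ or $c_1(z_t+1/n)$. Suppose each load so far has been within $1/20$ of its conditional mean. By induction, both arguments then lie in the same constant interval as in (b), and all devices hold the same weights as in (b). By Hoeffding's inequality, the condition fails in any given slot with conditional probability at most $2e^{-n/200}$. A union bound finishes the proof. ∎

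## Appendix D. Proof for finite populations

**Lemma 4.** *Consider at most $n$ walks*
$$Y^j_t(g)=z_j+\sum_{s\le t}\xi_{j,s}g_s,\qquad g\in\mathbb R^H,$$
*with fixed starting points and independent coins. Fix a level and a time $t\le H$. Let $\chi_j(g)$ indicate that walk $j$ crosses that level at that time. Then*
$$\mathbb E\sup_g\sum_j\big(\chi_j(g)-2\,\mathbb E\chi_j(g)\big)\le\tfrac92H\ln(2n+1).$$

*Proof.* Let $\chi'$ be an independent copy of $\chi$, and let $\epsilon_j$ be independent uniform signs. By Jensen's inequality, the left side is at most
$$\mathbb E\sup_g\sum_j\Big(\tfrac32(\chi_j-\chi_j')-\tfrac12(\chi_j+\chi_j')\Big)\le\mathbb E\sup_g\sum_j(3\epsilon_j-1)\chi_j .$$
The displayed inequality follows by swapping $\chi_j$ and $\chi'_j$ according to $\epsilon_j$ and splitting the supremum.

Given the coins, the vector $(\chi_j(g))_j$ is determined by which of at most $2n$ affine functions of $g$ are positive. The standard count of regions in a hyperplane arrangement bounds the number of such vectors by $\sum_{i\le H}\binom{2n}i\le(2n+1)^H$.

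For $s=2/9$ we have $\mathbb Ee^{s(3\epsilon_j-1)}\le e^{9s^2/2-s}=1$. So the expected maximum is at most $s^{-1}$ times the logarithm of the number of vectors. ∎

**Proof of Theorem 4.** Let $R=\mathbb E\sum_{t\le T}\rho(X_t)$. We have $0\le\ell^j_t(a)-c_a(X_t)\le L/(2n)$, with equality on the left for the strategy that $j$ plays. Given the past, $\ell^j_t$ is independent of $j$'s current choice. Hence $j$'s expected cost is $\mathbb E\langle\ell^j_t,p^j_t\rangle$.

Apply Lemma 3 to each device, using auxiliary Gumbel variables independent of the whole process. The coin $\xi_{j,t}$ is independent of $\ell^j_t$ and of the earlier leaders. Averaging the comparators according to $x^*$ gives
$$qR\le D+\frac{qTL}{2n}+\sum_{a<a'}\mathbb E\,\frac1n\sum_j\sum_{t\le T}|g^j_t|\,I_{j,t}.\tag{9}$$
Here $j$ ranges over the devices that have both strategies, and $g^j_t=\ell^j_t(a)-\ell^j_t(a')$. The variable $I_{j,t}$ indicates that $j$'s score difference $Z^j$ crosses 0 at time $t$.

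Divide time into $M=\lceil T/H\rceil$ blocks of length at most
$$H=\Big\lceil\sqrt{n/\ln(2n+1)}\Big\rceil .$$
Fix a pair and a block $J$. Condition on the Gumbel variables and on the history before $J$. Put $g_t=c_a(X_t)-c_{a'}(X_t)$ and $\beta=HL/n$.

Let $Y^j$ start the block at the same point as $Z^j$ and use the same coins, but take the common steps $g_t$. Throughout the block, $|Y^j_t-Z^j_t|\le\beta$ and $|g^j_t-g_t|\le\beta$.

If $|g_t|\le2\beta$, then $|g^j_t|\le3\beta$. Suppose instead that $|g_t|>2\beta$ and $I_{j,t}=1$. Then $|g^j_t|\le\frac32|g_t|$. The step of $Y^j$ has length above $2\beta$, lower endpoint at most $\beta$, and upper endpoint above $-\beta$. So it crosses $\beta$ or $-\beta$. Writing $\chi^\pm_{j,t}(g)$ for the indicators of these two crossings, in both cases we get
$$|g^j_t|I_{j,t}\le3\beta+\tfrac32|g_t|\big(\chi^+_{j,t}(g)+\chi^-_{j,t}(g)\big).\tag{10}$$

For deterministic $g$, let $f^\pm_{j,t}(g)=\mathbb E\chi^\pm_{j,t}(g)$. By Lemma 4, simultaneously for all $g$,
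$$\sum_j\chi^\pm_{j,t}(g)\le2\sum_jf^\pm_{j,t}(g)+\Delta_t^\pm,$$
where $\Delta_t^\pm\ge0$ and $\mathbb E\Delta^\pm_t\le\frac92H\ln(2n+1)$.

Lemma 2 also holds for every $g$. We may therefore evaluate both inequalities at the realized sequence. With $\gamma=c_a(x^*)-c_{a'}(x^*)$ and $R_J=\sum_{t\in J}\rho(X_t)$, Lemma 2 and (8) give
$$\sum_{t\in J}|g_t|f^\pm_{j,t}(g)\le34\frac q\sigma\sqrt{LR_J}+\frac32 .$$

Substitute these bounds into (10), and use $|g_t|\le1$ and $H^2\le4n/\ln(2n+1)$. The contribution of this pair and block to (9) is at most
$$\frac{3LH^2}n+\frac{27H^2\ln(2n+1)}{2n}+9+204\frac q\sigma\mathbb E\sqrt{LR_J}\ \le\ 8L+63+204\frac q\sigma\mathbb E\sqrt{LR_J}.$$
Summing over pairs and blocks, and applying the Cauchy–Schwarz inequality,
$$R\le\frac Dq+\frac{TL}{2n}+\frac{k^2(8L+63)M}{2q}+\frac{102k^2}\sigma\sqrt{MLR}.$$
Since $T/n\le M$, solving for $R$ gives $R\le2D/q+Ck^4(1+L)M/\sigma^2$. The theorem follows from $M\le1+T/H$. ∎

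## Appendix E. Proof for sparse reports

Let $c^*=\min_ic_i(x^*)$. Call network $i$ *active* if $c_i(x^*)=c^*$, and *inferior* otherwise. Write $\mathbb E_t$ for expectation given the earlier reports. Within slot $t$, abbreviate $c_i=c_i(x_t)$ and $\rho_t=\rho(x_t)$.

**Expected perceived loss.** Define $\varphi(z)=\mathbb E_t(z-\min_{i\in O_t}c_i)^+$, where the minimum of the empty set is $+\infty$. By independence of the reports,
$$\mathbb E_t\hat\ell_t(i)=\mathbb E_t\Big(c_i-\min_{i'\in O_t\setminus\{i\}}c_{i'}\Big)^+=\varphi(c_i).$$
On $[\min_ic_i,\infty)$, the slope of $\varphi$ lies in $[r,1]$. This interval contains $c^*$, because some network used by $x^*$ has $x_{t,i}\le x_i^*$.

For every $i$ we have $(c_i-c^*)(x_{t,i}-x_i^*)\ge0$. Therefore
$$\langle\mathbb E_t\hat\ell_t,x_t-x^*\rangle=\sum_i\big(\varphi(c_i)-\varphi(c^*)\big)(x_{t,i}-x^*_i)\ge r\rho_t.\tag{11}$$

For active $i$, (8) gives $c_i-\min_{i'}c_{i'}\le\sqrt{L\rho_t}$. The perceived losses are nonnegative, so for active $i$ and $i'$,
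$$\mathbb E_t\big(\hat\ell_t(i)-\hat\ell_t(i')\big)^2\le2L\rho_t/r.\tag{12}$$

**Inferior networks.** Let $b_t$ be the leader from Lemma 3, and put $N=\sum_{t\ge0}\Pr(b_t\text{ is inferior})$. We show that $N<\infty$. In this step, constants may depend on the game and all parameters.

Given all the reports, the sequence $\hat\ell_t$ is fixed and has entries in $[0,1/r]$. Theorem 1 with $v=0$ gives $\sum_{t\le T}\langle\hat\ell_t,x_t-x^*\rangle\le O(\sqrt T)$ for every realization. By (11) and Azuma's inequality, $R_T=O(T^{2/3})$ except with probability $e^{-\Omega(T^{1/3})}$.

Let $a$ be active and $i$ inferior, and put $\Delta=c_i(x^*)-c^*>0$. By (8) and the slope bounds,
$$\varphi(c_i)-\varphi(c_a)\ge r\Delta-\sqrt{L\rho_t}.$$
Also $\sum_{t\le T}\sqrt{L\rho_t}\le\sqrt{LTR_T}$. A second application of Azuma's inequality shows that, for large $T$,
$$\sum_{t\le T}\xi_t\big(\hat\ell_t(i)-\hat\ell_t(a)\big)\ge qr\Delta T/2$$
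except with probability $e^{-\Omega(T^{1/3})}$. When this inequality holds, $b_T=i$ requires $\theta(a)-\theta(i)\ge qr\Delta T/2$. Since $\theta$ is integrable, all these probabilities are summable in $T$. Hence $N<\infty$.

**Total error.** Repeat the derivation of (6) conditionally on the reports, averaging the comparator according to $x^*$. Changes of leader that involve an inferior network contribute at most $2N/r$ in expectation. For a pair of active networks, Fact 2 and Lemma 1 give $W_0\le(2q/\sigma)(\sum_tg_t^2)^{1/2}$.

Take expectations and use (11), (12) and Jensen's inequality. This gives
$$qr\,\mathbb ER_T\le D+\frac{2N}r+\frac{qk^2}\sigma\sqrt{\frac{2L\,\mathbb ER_T}r}.$$
Consequently, for every $T$,
$$\mathbb ER_T\le\frac{2D}{qr}+\frac{4N}{qr^2}+\frac{2k^4L}{\sigma^2r^3}.$$
Thus $\sum_t\rho_t$ has finite expectation, and the Nash gap tends to 0 almost surely by (1). If every network is active, then $N=0$, which gives the stated bound. ∎
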